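# A Short Proof of Bootstrap Consistency for the Adaptive Resampling Test

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the theorem of McKeague and Qian on the consistency of the bootstrap behind their adaptive resampling test (ART). The setting is theirs: a local linear model with a fixed number of predictors, errors uncorrelated with the predictors, finite variances for the predictors, errors and marginal scores, and a unique most correlated predictor away from the null. One expansion of the marginal slopes, valid for the population, the sample and the resample alike, replaces four separate limit arguments. It shows that the estimation error and its adaptive bootstrap version are asymptotically the same function of a centered mean. The original statement presupposes that the argmax in its limit yields a well-defined random variable. We make this requirement explicit and show by example that the theorem can fail without it.

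KEY WORDS: Bootstrap; Continuous mapping; Local alternatives; Marginal regression; Nonregular asymptotics

## 1. INTRODUCTION

A common way to look for signal among many predictors is to pick the one most correlated with the outcome and examine its slope. Calibrating that slope is delicate, because near the null hypothesis the choice of predictor stays random however large the sample. Standard estimates of sampling distributions are known to fail in such problems (Samworth 2003; Leeb and Pötscher 2006). McKeague and Qian (2015), hereafter MQ, introduced the adaptive resampling test, in which a pretest chooses between two bootstrap statistics. Their main result, Theorem 2, states that this bootstrap is consistent under a local linear model.

The method has been extended to quantile regression (Wang, McKeague, and Qian 2018), conditional screening (Tang, Wang, and Barut 2018) and censored outcomes (Huang, McKeague, and Qian 2019). Other authors have changed the statistic or its calibration (Zhang and Laber 2015; Luedtke and van der Laan 2018; Qian et al. 2019; Hill 2026). For the theorem itself, the only proof we know is that of MQ. It has four limit arguments, one for each combination of sample or resample with regular or nonregular parameter (their Lemmas A.1, A.2, A.4 and A.5), together with a conditional analysis of the pretest.

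In this article we prove the theorem, and the limit theorem on which it rests, from a single expansion. We regard the pair (predictors, error), whose law is fixed, as the object being resampled. We then expand every marginal slope about its nonrandom limit before any predictor is selected. The calculation is identical for the population, the sample and the resample. Subtracting its three instances settles the regular case, and applying the selection rule settles the nonregular case. Conditional convergence is needed only at the end.

Several ingredients come from earlier work. Linearizing least squares is classical in bootstrap theory (Freedman 1981), and Kuchibhotla et al. (2019) do so simultaneously over submodels. Passing the argmax through the continuous mapping theorem is MQ's idea. Li, Mitra, and Zhang (2015) described ART in terms of the vectors of marginal slopes and correlations, and Brown and McCarthy (2015) interpreted its nonregular branch as a simulation of the null law. Applying a common map to a process and to its bootstrap version is central in Fang and Santos (2019), although the map needed here is discontinuous. Working under the joint law of data and resample is a familiar device (Cheng and Huang 2010; Bücher and Kojadinovic 2019). Our contribution is the reduction of the whole theorem to one expansion, and an example concerning ties.

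Section 2 sets up the model and Section 3 states the results. Section 4 explains why the limit must be well defined, and Section 5 compares the two proofs. All proofs are in the Appendix.

## 2. MARGINAL REGRESSION AND SELECTION

Fix $p$, and let $\mathbf X=(X_1,\dots,X_p)^T$ have variances $V_k\in(0,\infty)$. Write $\mathbf V=(V_k)$ and $C_k=\operatorname{cov}(X_k,\mathbf X)$. The data are $n$ iid copies of $(\mathbf X,Y)$, where

$$Y=\alpha_0+\mathbf X^T\boldsymbol\beta_n+\epsilon,\qquad \boldsymbol\beta_n=\boldsymbol\beta_0+n^{-1/2}\mathbf b_0. \tag{1}$$

The law $P$ of $(\mathbf X,\epsilon)$ does not depend on $n$, and $E\epsilon=0$, $E\epsilon^2<\infty$, $\operatorname{cov}(\mathbf X,\epsilon)=\mathbf 0$. The statistics of interest are unchanged when constants are added to $\mathbf X$ and $Y$, so we take $E\mathbf X=\mathbf 0$ and $\alpha_0=0$.

Resampling the pairs $(\mathbf X_i,Y_i)$ is equivalent to resampling the pairs $(\mathbf X_i,\epsilon_i)$. Let $\mathbb P_n$ be the empirical distribution of the latter, and $\mathbb P_n^*$ that of $n$ independent draws from $\mathbb P_n$. Write $Qf=\int f\,dQ$, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)$. For $Q\in\{P,\mathbb P_n,\mathbb P_n^*\}$, the marginal variances and slopes are

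$$v_k(Q)=\operatorname{var}_Q(X_k),\qquad \mu_k(Q)=\operatorname{cov}_Q(X_k,Y)/v_k(Q).$$

A hat indicates $Q=\mathbb P_n$ and a star indicates $Q=\mathbb P_n^*$. Statistics may be defined arbitrarily when some $v_k(Q)$ vanishes, an event whose probability tends to zero.

The predictor most correlated with $Y$ under $Q$ maximizes $v_k(Q)\mu_k(Q)^2$. We therefore define the *selection rule*

$$S(\mathbf u,\mathbf v)=u_\kappa,\qquad \kappa\in\arg\max_k v_ku_k^2, \tag{2}$$

where ties may be broken in any measurable way. Multiplying $\mathbf u$ by $\sqrt n$ does not change the maximizers. We write $S(\mathbf u)$ for $S(\mathbf u,\mathbf V)$ computed with the smallest maximizer. We call $\mathbf u$ *unambiguous* if all maximizers of $V_ku_k^2$ give the same value of $u_k$. This holds if the maximizer is unique, and also if $\mathbf u=\mathbf 0$.

The target $\theta_n$, its estimator $\hat\theta_n$ and the bootstrap version $\hat\theta_n^*$ are the values of $S(\boldsymbol\mu(Q),\mathbf v(Q))$ at $Q=P,\mathbb P_n,\mathbb P_n^*$. Let $\hat k_n$ be the index selected under $\mathbb P_n$. The usual least-squares $t$-statistics of the selected slope, $T_n=T(\mathbb P_n)$ and $T_n^*=T(\mathbb P_n^*)$, satisfy

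$$T(Q)^2=\frac{(n-2)\,m(Q)}{\operatorname{var}_Q(Y)-m(Q)},\qquad m(Q)=\max_k v_k(Q)\mu_k(Q)^2. \tag{3}$$

Here $c/0=\infty$ for $c>0$, and $0/0$ may be given any value.

## 3. ADAPTIVE RESAMPLING AND ITS CONSISTENCY

We begin with the limit that the bootstrap must reproduce. Put

$$\tau_k=C_k^T\boldsymbol\beta_0/V_k,\qquad d_k=C_k^T\mathbf b_0/V_k,\qquad e_k=\mathbf X^T\boldsymbol\beta_0-\tau_kX_k+\epsilon,$$

and $\bar k(\mathbf b)=\arg\max_k|\operatorname{Corr}(X_k,\mathbf X^T\mathbf b)|$. The vector of marginal scores $(X_ke_k)_{k=1}^p$ has mean zero. Its covariance matrix is MQ's $\Sigma(\boldsymbol\beta_0)$.

**Theorem 1** (MQ, Theorem 1). In model (1), assume that $\Sigma(\boldsymbol\beta_0)$ exists, and let $\mathbf Z\sim N(\mathbf 0,\Sigma(\boldsymbol\beta_0))$.

(a) If $\boldsymbol\beta_0\ne\mathbf 0$, assume that $k_0=\bar k(\boldsymbol\beta_0)$ is unique, and set $U=Z_{k_0}/V_{k_0}$.

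(b) If $\boldsymbol\beta_0=\mathbf 0$, assume that $\mathbf b_0=\mathbf 0$ or that $\bar k(\mathbf b_0)$ is unique, and set

$$U=Z_K/V_K+d_K-d_{\bar k(\mathbf b_0)},\qquad K\in\arg\max_k\,(Z_k+C_k^T\mathbf b_0)^2/V_k,$$

the last term of $U$ being zero when $\mathbf b_0=\mathbf 0$. Assume that $U$ is well defined, meaning that almost surely every maximizer $K$ gives the same value.

In both cases, $\sqrt n(\hat\theta_n-\theta_n)\xrightarrow{d}U$.

MQ treat $K$ as almost surely unique, which implies the last requirement in (b). We return to this point in Section 4.

Next we write out MQ's bootstrap. Let $\hat\epsilon_n=Y-\hat\alpha_n-\hat\theta_nX_{\hat k_n}$ be the residual from the selected least-squares fit, and let

$$\mathbb Z_{n,k}^*=\mathbb G_n^*[\hat\epsilon_n(X_k-\mathbb P_n^*X_k)],$$

where the fitted quantities and $\mathbb P_n^*X_k$ are held fixed in the integration. In the notation (2), the bootstrap version of their process $\mathbb V_n$ is

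$$\mathbb V_n^*(\mathbf b)=S(\mathbf a^*,\mathbf v^*)-S(\hat{\mathbf a},\hat{\mathbf v}), \tag{4}$$

where

$$a_k^*=\frac{\mathbb Z_{n,k}^*+\operatorname{cov}^*(X_k,\mathbf X^T\mathbf b)}{v_k^*},\qquad \hat a_k=\frac{\widehat{\operatorname{cov}}(X_k,\mathbf X^T\mathbf b)}{\hat v_k}.$$

**Theorem 2** (MQ, Theorem 2). Under the conditions of Theorem 1, let $\lambda_n\to\infty$ with $\lambda_n=o(\sqrt n)$, and define

$$A_n^*=\begin{cases}\sqrt n(\hat\theta_n^*-\hat\theta_n)&\text{if }\max(|T_n|,|T_n^*|)>\lambda_n,\\ \mathbb V_n^*(\mathbf b_0)&\text{otherwise.}\end{cases}$$

Then the conditional law of $A_n^*$ given the data converges weakly, in probability, to the law of $U$.

As usual, the conclusion means that the bounded Lipschitz distance between the two laws tends to zero in probability.

*A common representation.* Let $\boldsymbol\xi=(X_ke_k/V_k)_{k=1}^p$, and put

$$\mathbf W_n=\mathbb G_n\boldsymbol\xi,\qquad \mathbf W_n^*=\mathbb G_n^*\boldsymbol\xi,\qquad \mathbf W=(Z_k/V_k)_{k=1}^p.$$

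Define the nonrandom function

$$g(\mathbf w)=\begin{cases}w_{k_0}&\text{if }\boldsymbol\beta_0\ne\mathbf 0,\\ S(\mathbf d+\mathbf w)-S(\mathbf d)&\text{if }\boldsymbol\beta_0=\mathbf 0.\end{cases}$$

The indices $\bar k(\boldsymbol\beta_0)$, $\bar k(\mathbf b_0)$ and $K$ are the maximizers of $V_k\tau_k^2$, $V_kd_k^2$ and $V_k(d_k+W_k)^2$, respectively. In case (b), therefore, $\mathbf d$ is unambiguous and $\mathbf d+\mathbf W$ is almost surely unambiguous. In both cases $U=g(\mathbf W)$ almost surely. The next result reduces both theorems to statements about sample means.

**Proposition 1.** Under the conditions of Theorem 2,

$$\sqrt n(\hat\theta_n-\theta_n)=g(\mathbf W_n)+o_p(1),\qquad A_n^*=g(\mathbf W_n^*)+o_p(1),$$

where $o_p$ refers to the joint law of the data and the resample.

## 4. TIES IN THE LIMIT

Let $\boldsymbol\beta_0=\mathbf 0$. Two indices $j\ne k$ tie in the definition of $K$ only if one of the normal variables

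$$(Z_j+C_j^T\mathbf b_0)/\sqrt{V_j}\ \pm\ (Z_k+C_k^T\mathbf b_0)/\sqrt{V_k}$$

vanishes. Their variances are $E[\epsilon^2(X_j/\sqrt{V_j}\pm X_k/\sqrt{V_k})^2]$. Hence $K$ is almost surely unique if $\Sigma(\mathbf 0)$ is nonsingular. It is also almost surely unique if $E(\epsilon^2\mid\mathbf X)>0$ almost surely and no two predictors are perfectly correlated.

In their display (A.3), MQ infer uniqueness from the absence of perfect correlation alone. This is correct for nondegenerate errors independent of $\mathbf X$. For errors that are merely uncorrelated with $\mathbf X$ it can fail, and the bootstrap can fail with it.

**Proposition 2.** Let $R_1,R_2,R_3$ be independent and uniform on $\{-1,0,1\}$. Take $\boldsymbol\beta_0=\mathbf b_0=\mathbf 0$ and

$$X_1=R_1,\qquad X_2=2R_2,\qquad Y=\epsilon=R_3\,1_{R_1=R_2}.$$

All conditions of Theorem 1 hold, except that $U$ is not well defined. If $\lambda_n\to\infty$, the conditional law of $A_n^*$ does not converge in probability to any nonrandom law.

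Thus the requirement that the limit be well defined cannot be omitted from Theorem 2, even for bounded, independent predictors. The proofs of Theorems 1 and 2 do not use this example.

## 5. DISCUSSION

The main saving comes from the choice of centering. MQ expand the selected bootstrap slope about the selected sample fit. This brings in two random indices and an estimated residual, whose effects are then removed term by term in their (A.6) and (A.7). A similar analysis is needed again for $\mathbb V_n^*$. Centering every slope at $\tau_k$ produces the fixed residual $e_k$, so these decompositions never arise. The estimated residual in the definition of $\mathbb V_n^*$ is handled by one identity, (A.3) below. The argument also needs no almost sure consistency of the selected indices, no conditional form of Slutsky's lemma, and no analysis of $T_n^*$ in the regular case.

No extra moments are required. Apart from the scores, products such as $X_jX_k$ enter only through a law of large numbers, so fourth moments of $\mathbf X$ are not assumed. As in MQ, the results concern fixed $p$, fixed $(\boldsymbol\beta_0,\mathbf b_0)$ and a nonrandom threshold. They make no assertion about growing dimension or the stepwise form of ART.

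## APPENDIX: PROOFS

Construct all samples from one iid sequence $(\mathbf X_i,\epsilon_i)$. The symbols $o_p$, $O_p$ and $\xrightarrow{d}$ refer to the joint law of data and resample.

Besides the central limit theorem (CLT), Slutsky's lemma and the continuous mapping theorem, we use one published result, the bootstrap CLT for a mean (Bickel and Freedman 1981; van der Vaart 1998, Theorem 23.4). It states that if $\mathbf f$ is a fixed vector-valued function with $P\|\mathbf f\|^2<\infty$, then for almost every data sequence the conditional law of $\mathbb G_n^*\mathbf f$ converges weakly to $N(\mathbf 0,\operatorname{cov}_P(\mathbf f))$. Averaging over the data gives $\mathbf W_n^*\xrightarrow{d}\mathbf W$, and the ordinary CLT gives $\mathbf W_n\xrightarrow{d}\mathbf W$.

**Lemma A.1.** Assume model (1) and that $\Sigma(\boldsymbol\beta_0)$ exists. For each $Q\in\{P,\mathbb P_n,\mathbb P_n^*\}$, the covariance matrix of $(\mathbf X,\epsilon)$ under $Q$ converges in probability to that under $P$, and

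$$\sqrt n\,[\boldsymbol\mu(Q)-\boldsymbol\tau]=\mathbf d+\sqrt n\,Q\boldsymbol\xi+o_p(1). \tag{A.1}$$

In the three cases, $\sqrt n\,Q\boldsymbol\xi$ equals $\mathbf 0$, $\mathbf W_n$ and $\mathbf W_n+\mathbf W_n^*$.

*Proof.* Each round of sampling is unbiased and adds at most $Pf^2/n$ to the variance of the average of $f$. Hence

$$E(Qf-Pf)^2\le 2Pf^2/n. \tag{A.2}$$

If $f$ is only integrable, applying this to $f1_{|f|\le M}$ gives

$$E|Qf-Pf|\le M\sqrt{2/n}+2P(|f|1_{|f|>M}).$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $Qf=Pf+o_p(1)$, which proves the first claim.

For every $k$ we have $Y=\tau_kX_k+e_k+n^{-1/2}\mathbf X^T\mathbf b_0$, so

$$\sqrt n\,[\mu_k(Q)-\tau_k]=\frac{\operatorname{cov}_Q(X_k,\mathbf X^T\mathbf b_0)+\sqrt n\,Q(X_ke_k)-\sqrt n\,(QX_k)(Qe_k)}{v_k(Q)}.$$

Under $P$, the functions $X_k$, $e_k$ and $X_ke_k$ have mean zero and finite variance. By (A.2), their $Q$-averages are $O_p(n^{-1/2})$. Together with the first claim, this gives (A.1). The last statement holds because $P\boldsymbol\xi=\mathbf 0$. □

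**Lemma A.2.** The function $S(\cdot)$ is continuous at every unambiguous point. If $\mathbf u_n$ converges in distribution to an almost surely unambiguous vector, $\mathbf x_n=\mathbf u_n+o_p(1)$ and $\mathbf v_n=\mathbf V+o_p(1)$, then

$$S(\mathbf x_n,\mathbf v_n)=S(\mathbf u_n)+o_p(1).$$

*Proof.* Let $\mathbf u$ be unambiguous. Strict inequalities survive small perturbations, so for $(\mathbf x,\mathbf v)$ near $(\mathbf u,\mathbf V)$ every maximizer of $v_kx_k^2$ also maximizes $V_ku_k^2$. Hence $S(\mathbf x,\mathbf v)\to S(\mathbf u)$ as $(\mathbf x,\mathbf v)\to(\mathbf u,\mathbf V)$, however ties are broken. This proves the first claim. It also shows that $|S(\mathbf x,\mathbf v)-S(\mathbf y)|$, maximized over the ways of breaking ties in $S(\mathbf x,\mathbf v)$, is continuous and zero at $(\mathbf x,\mathbf y,\mathbf v)=(\mathbf u,\mathbf u,\mathbf V)$. Apply the continuous mapping theorem to this function of $(\mathbf x_n,\mathbf u_n,\mathbf v_n)$. □

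**Proof of Proposition 1.** *The case $\boldsymbol\beta_0\ne\mathbf 0$.* By Lemma A.1, $v_k(Q)\mu_k(Q)^2\to V_k\tau_k^2$ in probability, and these limits have the unique maximizer $k_0$. With probability tending to one, all three laws therefore select $k_0$. Subtracting successive instances of (A.1) gives

$$\sqrt n(\hat\theta_n-\theta_n)=W_{n,k_0}+o_p(1),\qquad \sqrt n(\hat\theta_n^*-\hat\theta_n)=W_{n,k_0}^*+o_p(1).$$

The limit $V_{k_0}\tau_{k_0}^2$ of $m(\mathbb P_n)$ is positive, by uniqueness if $p\ge2$ and because $\tau_1=\beta_0$ if $p=1$. By (3), $T_n^2\ge(n-2)m(\mathbb P_n)/\widehat{\operatorname{var}}(Y)$, and $\widehat{\operatorname{var}}(Y)=O_p(1)$. Since $\lambda_n^2=o(n)$, the first branch of $A_n^*$ is used with probability tending to one.

*The case $\boldsymbol\beta_0=\mathbf 0$.* Now $\boldsymbol\tau=\mathbf 0$, and (A.1) and Lemma A.2 give

$$\sqrt n\,\theta_n=S(\mathbf d)+o(1),\qquad \sqrt n\,\hat\theta_n=S(\mathbf d+\mathbf W_n)+o_p(1).$$

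This proves the first assertion and shows that $\sqrt n\,\hat\theta_n=O_p(1)$. Since $\mathbb P_n\hat\epsilon_n=0$,

$$\begin{aligned}\mathbb Z_{n,k}^*&=\sqrt n\,(\operatorname{cov}^*-\widehat{\operatorname{cov}})(X_k,\ Y-\hat\theta_nX_{\hat k_n})\\ &=v_k^*\sqrt n\,\mu_k^*-\hat v_k\sqrt n\,\hat\mu_k-\sqrt n\,\hat\theta_n\,(\operatorname{cov}^*-\widehat{\operatorname{cov}})(X_k,X_{\hat k_n}).\end{aligned} \tag{A.3}$$

By Lemma A.1, the last term is $o_p(1)$ whichever of the $p$ indices is selected, and the first two terms together equal $V_kW_{n,k}^*+o_p(1)$. Thus, in (4) with $\mathbf b=\mathbf b_0$,

$$\mathbf a^*=\mathbf d+\mathbf W_n^*+o_p(1),\qquad \hat{\mathbf a}=\mathbf d+o_p(1). \tag{A.4}$$

Lemma A.2 now gives $\mathbb V_n^*(\mathbf b_0)=g(\mathbf W_n^*)+o_p(1)$.

It remains to check the pretest. By Lemma A.1, $n\,m(Q)=O_p(1)$ and $\operatorname{var}_Q(Y)=E\epsilon^2+o_p(1)$. If $E\epsilon^2>0$, then $T_n$ and $T_n^*$ are $O_p(1)$ by (3), so the second branch of $A_n^*$ is used with probability tending to one. If $E\epsilon^2=0$, then $\boldsymbol\xi=\mathbf 0$, and (A.1) and Lemma A.2 also give $\sqrt n\,\hat\theta_n^*=S(\mathbf d)+o_p(1)$. Both branches are then $o_p(1)$, and $g(\mathbf W_n^*)=0$. □

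**Proof of Theorems 1 and 2.** The function $g$ is almost surely continuous at $\mathbf W$, trivially in case (a) and by Lemma A.2 in case (b). Hence $g(\mathbf W_n)\xrightarrow{d}g(\mathbf W)=U$. Theorem 1 follows from the first assertion of Proposition 1, which does not involve $\lambda_n$.

Likewise, for almost every data sequence, the bootstrap CLT and the continuous mapping theorem show that the conditional law of $g(\mathbf W_n^*)$ converges to the law of $U$. The bounded Lipschitz distance between the conditional laws of $A_n^*$ and $g(\mathbf W_n^*)$ is at most

$$E\big[\min\{2,\,|A_n^*-g(\mathbf W_n^*)|\}\ \big|\ \text{data}\big].$$

By Proposition 1, the expectation of this bound tends to zero. Markov's inequality gives Theorem 2. □

**Proof of Proposition 2.** All variables are bounded and $E(\epsilon\mid\mathbf X)=0$. Put $\eta=R_1\epsilon=R_2\epsilon$. Since $V_2=4V_1$ and $\xi_2=\xi_1/2$, both indices are maximizers in the definition of $K$. They give the values $W_1$ and $W_1/2$, where $W_1$ is a nondegenerate normal variable.

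Lemma A.1 still applies and gives $|\sqrt n\,\hat\theta_n|\le|W_{n,1}|+o_p(1)$. Hence (A.3), (A.4) and the pretest argument remain valid. If $\kappa_n\in\{1,2\}$ is the index selected in $S(\mathbf a^*,\mathbf v^*)$, then

$$A_n^*=W_{n,1}^*/\kappa_n+o_p(1).$$

We show that the data have a lasting influence on $\kappa_n$. Let $z_k=\mathbb Z_{n,k}^*/k=\mathbb G_n^*\eta+o_p(1)$ and $\rho_k=\operatorname{var}^*(R_k)$. The index $\kappa_n$ maximizes $z_k^2/\rho_k$, so it is 1 when

$$D_n=\sqrt n(\rho_2-\rho_1)+\frac{\rho_1(z_1+z_2)}{z_1^2}\,\sqrt n(z_1-z_2)$$

is positive and 2 when $D_n$ is negative. The first term equals $\Gamma_n+\mathbb G_n^*(R_2^2-R_1^2)+o_p(1)$, where $\Gamma_n=\mathbb G_n(R_2^2-R_1^2)$. The fraction equals $2V_1/\mathbb G_n^*\eta+o_p(1)$. With $\Delta=R_1-R_2$ we have $\Delta\epsilon=0$, so the first line of (A.3) gives

$$\sqrt n\,|z_1-z_2|\le n|\mathbb P_n^*\Delta\;\mathbb P_n^*\epsilon|+n|\mathbb P_n\Delta\;\mathbb P_n\epsilon|+|W_{n,1}|\max_j|\mathbb G_n^*(\Delta X_j)|+o_p(1).$$

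It follows that $|D_n-\Gamma_n|\le H_n+o_p(1)$, where $H_n$ is a fixed function of $\mathbb G_n(\Delta,\epsilon,\eta)$ and of finitely many variables $\mathbb G_n^*f$. This function is finite and continuous wherever $\mathbb G_n^*\eta\ne0$.

By the CLT and the bootstrap CLT, the variables $\mathbb G_nf$ and $\mathbb G_n^*f$ involved here converge jointly to two independent normal vectors. Moreover, $R_2^2-R_1^2$ is uncorrelated with $\Delta$, $\epsilon$ and $\eta$. Therefore

$$(\Gamma_n,H_n,W_{n,1}^*)\xrightarrow{d}(\Gamma,H,W_1),$$

where $H$ is almost surely finite and $\Gamma$ is a nondegenerate normal variable independent of $(H,W_1)$. For every $M>0$, the event $\{\Gamma_n>M\}$ depends only on the data and has positive limiting probability. Given this event, $W_{n,1}^*$ still converges in distribution to $W_1$, and

$$\limsup_n\ \Pr(\kappa_n\ne1\mid\Gamma_n>M)\le\Pr(H\ge M).$$

Suppose that the conditional law of $A_n^*$ given the data converged in probability to a nonrandom law $L$. Then $L$ would also be its limit given $\Gamma_n>M$, for every $M$. Letting $M\to\infty$ identifies $L$ as the law of $W_1$. The same argument with $\Gamma_n<-M$ identifies $L$ as the law of $W_1/2$, a contradiction. □
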